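# Nearly Tight Error Bounds for Cardinality-Preserving Continual Release of Private Synthetic Longitudinal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A longitudinal study follows the same $n$ people for $T$ time steps. We consider $\rho$-zCDP mechanisms that extend exactly $n$ synthetic rows by one bit per step and approximately preserve the count of every pattern of length at most $k$. Babashah, Chaturvedi, Henzinger, and Steiner (2026) achieve error $O(k^{5/2}\sqrt{T/\rho}\,\ln(nkT))$. For $2^{-T}\le\rho\le1$, we show that the optimal error is

$$\min\Big\{n,\ \sqrt{(T/\rho)\min\{k,\ \log(2+n\sqrt{\rho/T})\}}\Big\}$$

up to a factor that is polylogarithmic in $k+\ln T$ and independent of $n$. (1) The upper bound is attained in polynomial time. It lowers the exponent of $k$ from $5/2$ to $1/2$ and avoids the usual loss from a union bound. (2) The lower bound holds even for offline mechanisms that release only counts. (3) As a corollary, we improve the known bound for categorical data.

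## 1 Introduction

Synthetic data lets analysts work with ordinary records while the original records stay protected by differential privacy. In a longitudinal study the records grow over time, and the synthetic records must grow with them. Published entries cannot be withdrawn, so an error made at one step can affect every later window that contains that step.

Bun, Gaboardi, Neunhoeffer, and Zhang (2024) introduced this problem. Their mechanism preserves the counts of patterns of one length $k$, at the price of a number of padding rows exponential in $k$. Babashah et al. (2026) removed the padding. With probability $1-\beta$, their mechanism has error

$$O\big(\ell^2\sqrt{kT/\rho}\,\ln(nkT/\beta)\big)\tag{1}$$

on all patterns of length $\ell\le k$. The standard lower bound for one-way marginals is only $\Omega(\min\{n,\sqrt{T/\rho}\})$. This leaves the following question.

*How does the optimal error depend on the window length and on the number of users?*

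### 1.1 Our contributions

We answer this question up to a factor $\mathrm{polylog}(k+\ln T)$. Throughout, let $k\le T$ and

$$\sigma=\sqrt{T/\rho},\qquad \lambda=\min\{k,\lceil\log_2(2+n/\sigma)\rceil\},\qquad \Gamma=\ln\big(3k+\ln(T/\beta)\big).$$

**Theorem 1** (Informal version of Theorems 3 and 4). *For $2^{-T}\le\rho\le1$, there is a polynomial-time $\rho$-zCDP continual mechanism with exactly $n$ synthetic rows. With probability $1-\beta$, its error over all time steps and all patterns of length at most $k$ is*

$$O\big(\sigma\sqrt{\lambda+\ln(1/\beta)}\;\Gamma^{7/2}\big).$$

*If $\lambda=k$, the factor $\Gamma^{7/2}$ improves to $\Gamma^2$.*

**Theorem 2** (Informal version of Theorem 5). *For $\rho\le1$ and $T\ge4$, every $\rho$-zCDP mechanism for these counts has error $\Omega(\min\{n,\sigma\sqrt\lambda\})$.*

These results compare with (1) as follows.

1. For $k\le\log_2(n/\sigma)$ and constant $\beta$, the factor $k^{5/2}\ln(nkT)$ becomes $\sqrt k\,\ln^2(3k+\ln T)$. The factor $\sqrt k$ is necessary.
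2. For longer windows, $\sqrt k$ is replaced by $\sqrt{\log(2+n/\sigma)}$. For example, if $n\ge\sigma^2$ and $\log n\le k\le\mathrm{polylog}\,n$, the optimal error is $\sigma\sqrt{\log n}$ up to powers of $\log\log n$.
3. Our bound is never larger than a constant times (1), even for $\ell=1$ (Remark 1).

## 2 Technical Overview

**Binary Data.** A pattern together with its end time is called a *window*. A window $v$ has two extensions, $v0$ and $v1$. If privacy is ignored, there is always a next column that divides the error of every window between its extensions without changing its sign (Lemma 4). Noise, however, adds new error at each of the $k$ steps in the life of a window. The lower bound leaves no room for this accumulation, nor for a Gaussian union bound over the windows.

We first compute *rough counts* with noise whose tails are doubly exponential. They are all accurate to within a scale $\eta$ slightly above $\sigma\sqrt\lambda$. Such noise does not by itself satisfy zCDP. We repair this with a perturbation of the input that is almost always zero.

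To control accumulation, we take more precise measurements for windows whose error exceeds a constant multiple of $\eta$. Since $C_{v0}=C_v-C_{v1}$, we can follow the error of $v0$ by measuring only the users in $v1$, and conversely. At least one extension loses half of the error of $v$ and can tolerate rough information. Its users *pay* for the measurement that *protects* the other extension.

Each window with large error has a privacy account $B$. The account determines the precision, grows while the window is protected, and shrinks while it pays. A potential function keeps the error below roughly $\eta\ln(kB)$. The potential exponentiates sums over all suffixes of a window. It therefore also bounds the total deposits into the accounts that concern any one user, by about $\lambda$ per step. This is where the factor $\sqrt{T\lambda}$ comes from.

**Categorical Data.** The binary encoding of Babashah et al. applies to our mechanism unchanged (Appendix F).

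**Lower Bound.** A block of $r$ time steps contains $\binom r2$ intervals, which give orthogonal test functions. If all counts have error much smaller than $r$, these tests reveal a constant amount of information about a typical row in every block. Replicating rows then gives Theorem 2.

**Comparison with Prior Work.** Babashah et al. fix the counts one length at a time, bound the deficits, and add them up to bound the surpluses. This produces their factor $\ell^2$. We choose all lengths jointly, and we spend the privacy budget unevenly across windows.

## 3 Conclusion

The optimal error is $\min\{n,\sigma\sqrt\lambda\}$ up to a factor $O(\Gamma^{7/2})$. Removing this factor remains open, and when $k$ is polynomial in $T$ it is polylogarithmic in $T$. Our result is theoretical. The constants are large, and the running time is a much larger polynomial than the $O(nkT)$ of Babashah et al.

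## A Other Related Work

Several of our tools come from earlier work. Bernardini et al. (2024) count strings privately by pruning rare patterns and combining heavy paths (Sleator and Tarjan, 1983) with dyadic counters (Dwork et al., 2010; Chan et al., 2011). We use the same combination.

Ganesh and Zhao (2020), Dagan and Kur (2020), and Ghazi et al. (2020) reduce or avoid the union bound under approximate privacy. Bun et al. (2018) use doubly exponential tails under truncated CDP. Mixing in a rare noisy outcome is a known way to strengthen a privacy guarantee; see Balcer and Vadhan (2017) for pure privacy.

Exponential weights and best responses are standard in private query release (Hardt et al., 2012; Gaboardi et al., 2014). Our per-row accounting follows Feldman and Zrnic (2021). The rounding is systematic sampling (Madow, 1949), and Lemma 4 uses the folklore greedy matching on a tree.

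The lower bound is a correlation test in the spirit of fingerprinting (Bun et al., 2014). Its test functions come from the Fourier decomposition of marginals, which Lebeda et al. (2025) use to find optimal factorization mechanisms. Factorization bounds extend to general mechanisms when $n$ is sufficiently large (Edmonds et al., 2020). Our direct argument covers every $n$.

## B Preliminaries

The input $D$ consists of $n$ rows in $\{0,1\}^T$. As in Babashah et al., it is fixed in advance and revealed one column at a time, and neighboring inputs differ by replacing one row. After reading column $t$, the mechanism appends one bit to each of its $n$ synthetic rows.

A *window* is a pair $v=(t,s)$, where $s$ is a binary string of length $|v|\le\min(k,t)$, possibly empty. A row *matches* $v$ if its first $t$ bits end in $s$. Let $C_v$ and $p_v$ be the numbers of true and synthetic rows matching $v$. The error is $\max_v|p_v-C_v|$.

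For a bit $b$, the *extension* $vb$ is $(t+1,sb)$. If $u=vb$, then $\bar u$ denotes the other extension of $v$. We write $v\preceq u$ if the two windows end at the same time and $v$ is a suffix of $u$. A suffix-closed set of windows with a common end time is a tree rooted at the empty window. For numbers $f_v$ indexed by windows, put

$$f[u]=\sum_{v\preceq u}f_v .$$

### B.1 Differential privacy fundamentals

A mechanism is $\rho$-zCDP if its output densities $P,Q$ on neighboring inputs satisfy

$$\int P^{m+1}Q^{-m}\le e^{\rho m(m+1)}\qquad\text{for all }m>0 .$$

**Lemma 1** (Bun and Steinke, 2016).

1. *zCDP parameters add under adaptive composition and are preserved by post-processing.*
2. *On inputs differing in $g$ rows, the outputs of a $\rho$-zCDP mechanism have KL divergence at most $g^2\rho$.*
3. *For $P=\mathcal N(0,\nu)$ and $Q=\mathcal N(d,\nu)$, the integral above equals $e^{m(m+1)d^2/(2\nu)}$.*

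## C The Mechanism

At each time step we run Algorithm 1 and then Algorithm 2. If either one *halts*, both stop reading the data and all remaining synthetic bits are zero.

**Parameters.** Let $h=1$ if $\lambda=k$, and $h=\lceil\log_2k\rceil+1$ otherwise. For sufficiently large absolute constants $\kappa_1,\kappa_2,\kappa_3$, chosen in this order, set

$$\Lambda=\lambda+\ln(1/\beta),\qquad \tau=\kappa_1\sigma\sqrt{h\Lambda},\qquad \eta=\kappa_2h\Gamma\tau,$$

$$K=2nT/\beta,\qquad M=\lceil K^{\kappa_3}\rceil,\qquad \Delta=1/M,\qquad \theta=\frac{e^{-25}}{16k^3},$$

$$\mu_*=\tfrac12(4k)^{-\lambda-1},\qquad L_1=\ln\frac{160k}{\beta\mu_*},\qquad L_2=L_1+\ln T .$$

Then $L_1=O(\Lambda\Gamma)$ and $\ln L_2=O(\Gamma)$. We measure counts in units of $\eta$:

$$c_v=C_v/\eta,\qquad q_v=p_v/\eta,\qquad e_v=q_v-c_v .$$

**Paths and dyadic queries.** We maintain a tree $V_t$ of *tracked* windows that end at time $t$ and have length less than $k$. It has at most $2^\lambda$ leaves, and $V_0$ contains only the empty window. Let $U_t=\{v0,v1:v\in V_{t-1}\}$.

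We partition $V_t$ into *paths*. If $\lambda=k$, each node is its own path. Otherwise, each inner node is joined to a child with the most leaves below it. In both cases, the suffixes of any window meet at most $\lambda+1$ paths.

Let $v_1\prec\dots\prec v_m$ lie on one path, and let $b$ be a bit. For each dyadic interval $[i,j]\subseteq\{1,\dots,2^{h-1}\}$ with $i\le m$, a *dyadic query* counts the rows that match $v_ib$ but not $v_{j+1}b$. The second condition is dropped if $j\ge m$. There are at most $mh$ such queries, and they have two properties:

- each $C_{v_ib}$ is a sum of at most $h$ of them;
- a row is counted by at most $h$ of them, and by none unless it matches $v_1b$.

**Algorithm 1: Rough counts.**

Initially, draw an independent integer $J_{x,x'}$ for every ordered pair of distinct $x,x'\in\{0,1\}^T$. With probability $\gamma=\beta4^{-T-1}$ it is drawn from $\pi(j)\propto e^{-|j|/\tau^2}$, and otherwise it is zero. The *perturbed input* is $D$ plus, for every pair, $J_{x,x'}$ copies of $x'$ and $-J_{x,x'}$ copies of $x$. Negative multiplicities are allowed. At time $t$:

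1. For each path of $V_{t-1}$ and each bit, answer the dyadic queries on the perturbed input. Add independent noise $\tau Z$ to each answer, where $Z$ has density proportional to $e^{-\cosh z}$.
2. Sum the appropriate answers and divide by $\eta$ to get an estimate $\hat c_u$ for every $u\in U_t$. For the empty window, set $\hat c=n/\eta$.
3. Let $V_t$ consist of the empty window and those $u\in U_t$ with $|u|<k$ whose nonempty suffixes all have $\hat c\ge4$. Halt if $V_t$ has more than $2^\lambda$ leaves.
4. Empty windows have weight $\mu=1$. For $v\in V_{t-1}$, call the extension with smaller $\hat c$ *light*, breaking ties arbitrarily. Give it weight $\mu_v/(4k)$, and give the other extension weight $\mu_v(1-\frac1{2k})$.

**State of Algorithm 2.** A window $v\in V_t$ is *active with sign* $\varepsilon_v\in\{\pm1\}$ if $\varepsilon_v(q_v-\hat c_v)\ge21$. An active window carries an error estimate $a_v$ and an account $B_v$.

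At time $t$, let $A\subseteq U_t$ be the set of extensions of active windows. For a fractional column $y\in[0,1]^n$ and $v\in V_{t-1}$, put

$$y_{v1}=\frac1\eta\sum_{i:\ \text{synthetic row }i\text{ matches }v}y_i,\qquad y_{v0}=q_v-y_{v1}.$$

Call $y$ *admissible* if $\varepsilon(y_{vb}-\hat c_{vb})\le23$ for every $vb\in U_t$ and every sign $\varepsilon$ with which $v$ is not active.

**Algorithm 2: The synthetic column at time $t$.**

1. Each $u=vb\in A$ copies $\varepsilon_u,a_u,B_u$ from $v$ and sets $\hat E_u=\varepsilon_v(q_v-\hat c_v)$.

2. Perform $M$ *rounds*. At the start of each round, define for $u\in A$
$$w_u=\frac{\theta e^{a_u}}{B_u},\qquad \hat w_u=w_u+\frac{\theta e^{\hat E_u-a_u+2}}{B_u},\qquad \hat\delta_u(y)=\varepsilon_u(y_{\bar u}-\hat c_{\bar u}),$$
with $w=\hat w=0$ outside $A$. Then proceed as follows.

   (a) Let $H=\max_{u\in U_t}\hat w[u]$. Halt if $H>150L_2$, or if the sum of $\Delta H$ over this and all earlier rounds of the run exceeds $150TL_1$, or if no column is admissible.

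   (b) Let $G_u=w_u\sum_{u'\in U_t,\,u'\succeq u}\mu_{u'}e^{w[u']}$. Choose an admissible $y$ minimizing
   $$\sum_{u\in A}G_u\Big(-\hat\delta_u(y)+\tfrac12\big(\hat\delta_u(y)-1\big)^+\Big).$$

   (c) For each active $v$, the extension with larger $\hat\delta(y)$ *pays*, and the other is *protected*. Break ties arbitrarily.

   (d) For each path and bit $b$, list the protected windows $vb$ with $v$ on that path. For listed $u$, let $\omega_u$ be the sum of $B_{u'}$ over listed $u'\preceq u$, rounded up to a number $2^j$ with $j\in\mathbb Z$. Listed windows with the same value $\omega$ form a *segment*. For each segment $v_1b\prec\dots\prec v_mb$, answer the dyadic queries of $v_1,\dots,v_m$ and bit $1-b$ on $D$, with independent noise $\mathcal N(0,\eta^2/(\omega\Delta))$. Summing and dividing by $\eta$ gives an estimate $\tilde c_{\bar u}$ for every protected $u$.

   (e) For protected $u$, let $\chi_u=\frac h{\omega_u}\big(1+\sum_{u'}\hat w_{u'}\big)$, where the sum is over $u'\preceq u$ in the segment of $u$. Update
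   $$\begin{aligned}
   &\text{protected }u:&& a_u\leftarrow a_u-\Delta\varepsilon_u(y_{\bar u}-\tilde c_{\bar u}),&& B_u\leftarrow B_u+\Delta\chi_uB_u;\\
   &\text{paying }u:&& a_u\leftarrow a_u-\Delta\hat\delta_u(y)+2\Delta,&& B_u\leftarrow B_u-\Delta B_u+\Delta/k .
   \end{aligned}$$
   In both cases, set $\hat E_u\leftarrow\hat E_u-\Delta\hat\delta_u(y)$.

3. Let $\bar y$ be the average of the $M$ chosen columns. Number the synthetic rows in lexicographic order of their reversals. Draw $z$ uniformly from $[0,1)$, and append to row $i$ the bit
$$\Big\lfloor z+\sum_{j\le i}\bar y_j\Big\rfloor-\Big\lfloor z+\sum_{j<i}\bar y_j\Big\rfloor .$$

4. Determine the active windows of $V_t$. Those that lie in $A$ and have not changed sign keep $(a_u,B_u)$. The others start with $(a_u,B_u)=(0,1/k)$.

In Step 3, the rows matching any $v\in V_{t-1}$ are consecutive. Hence, for all $u\in U_t$,

$$\mathbb E_z[q_u]=\bar y_u,\qquad |q_u-\bar y_u|\le1/\eta.\tag{2}$$

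**Lemma 2.** *In every run, $1/k\le B_u\le B_*:=1/k+kh(1+150L_2)$. In each round, the suffixes of any window meet $O(\lambda\Gamma)$ segments. With exact real arithmetic and sampling, the expected running time is polynomial in $K$.*

*Proof.* Paying does not increase $B_u$ and preserves $B_u\ge1/k$. Since $B_u\le\omega_u$, a round of protection adds at most $\Delta h(1+150L_2)$. An account is passed on for at most $k$ time steps, which gives the upper bound. Thus $1/k\le\omega_u\le2kB_*$, so each path has $O(\Gamma)$ segments per bit.

For the running time, the number of pairs for which $J$ is drawn from $\pi$ is binomial with mean less than one. We sample this number first and then the pairs. Each tree has at most $k2^\lambda=O(kn)$ nodes. The objective in (b) is a sum of convex piecewise linear functions of the subtree sums $y_{v1}$, subject to interval constraints. It can be minimized bottom-up, since the optimal cost of a subtree, as a function of its sum, is convex with $O(kn)$ breakpoints. There are $TM$ rounds. □

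## D Accuracy Analysis

This section proves the following bound.

**Theorem 3.** *Let $0<\rho\le1$ and $0<\beta<1$. For every input, with probability at least $1-\beta$,*

$$\max_v|p_v-C_v|=O(\eta\Gamma)=O\Big(h^{3/2}\,\Gamma^2\sqrt{T\big(\lambda+\ln(1/\beta)\big)/\rho}\Big).$$

We begin with the rough counts.

**Lemma 3.** *With probability at least $1-\beta/2$, Algorithm 1 run on its own does not halt, and $|\hat c_u-c_u|\le1$ and $\mu_u\ge\mu_*$ for all $t$ and all $u\in U_t$.*

*Proof.* With probability at least $1-\beta/4$, all $J_{x,x'}$ vanish. There are at most $2Th2^k$ queries, and $\mathbb E e^{(\cosh Z)/2}<\infty$. So with probability at least $1-\beta/4$, every noise variable satisfies $\cosh Z=O(k+\ln(T/\beta))$, and hence $|Z|=O(\Gamma)$. The choice of $\kappa_2$ then gives $|\hat c_u-c_u|\le1$.

Distinct leaves are matched by disjoint sets of rows, and each nonempty tracked window is matched by at least $3\eta\ge\sigma$ rows. There are therefore at most $\min\{2^k,\max(1,n/\sigma)\}\le2^\lambda$ leaves.

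If $vb$ is light, then $c_{vb}\le c_{v(1-b)}+2$, so $c_{vb}-2\le(c_v-2)/2$. Nonempty tracked windows have $c-2\ge1$. When $\lambda<k$ we have $n/\eta\le2^\lambda$, so any $u\in U_t$ arises from an empty window by at most $\lambda+1$ light extensions. When $\lambda=k$ this is trivial. The other extensions contribute a factor of at least $(1-\frac1{2k})^k\ge\frac12$ to $\mu_u$. □

Algorithm 1 uses no values computed by Algorithm 2. For the rest of this section, we fix a complete run of Algorithm 1 that satisfies Lemma 3. For $u\in A$, put $\delta_u(y)=\varepsilon_u(y_{\bar u}-c_{\bar u})$. The difference $\delta_u-\hat\delta_u$ does not depend on $y$ and has absolute value at most $1$.

**Lemma 4.** *There is a column $y^*\in\{0,1\}^n$ such that $y^*_{vb}-c_{vb}$ lies between $0$ and $e_v$ for every $vb\in U_t$.*

*Proof.* Process $V_{t-1}$ from the leaves to the root. At $v$, pair unpaired true rows matching $v$ with unpaired synthetic rows matching $v$ until one kind runs out. After the root, every row is paired. Let each synthetic row copy the new bit of its partner.

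Pairs formed at or below $v$ contribute nothing to $y^*_{vb}-c_{vb}$. The other rows matching $v$ number $\eta|e_v|$. They are all synthetic if $e_v\ge0$, and all true otherwise. □

**Lemma 5.** *An admissible column always exists, and the column $y$ chosen in (b) satisfies*

$$\sum_{u\in A}G_u\big(-\delta_u(y)+4\cdot\mathbf 1\{u\text{ pays}\}\big)\le0 .$$

*Proof.* If $v$ is not active with sign $\varepsilon$, then $\varepsilon e_v\le22$. Hence $y^*$ is admissible.

If $v$ is active, then $\varepsilon_ve_v\ge20$. So $\delta_u(y^*)\ge0$ for all $u\in A$, and therefore $(\hat\delta_u(y^*)-1)^+\le\delta_u(y^*)$. It follows that

$$\sum_{u\in A}G_u\Big(-\delta_u+\tfrac12(\hat\delta_u-1)^+\Big)$$

is nonpositive at $y^*$. It differs from the objective in (b) by a constant, so it is also nonpositive at $y$.

Finally, $\delta_{v0}(y)+\delta_{v1}(y)=\varepsilon_ve_v\ge20$. The paying extension thus has $\hat\delta_u(y)\ge9$, that is, $\frac12(\hat\delta_u(y)-1)^+\ge4$. □

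**The potential.** The weight $w_u$ controls the estimate $a_u$. A second weight, used only in the analysis, controls the amount by which $a_u$ underestimates the error. Between time steps, put

$$w'_v=\theta\exp(\varepsilon_ve_v-a_v-|v|/k)/B_v\tag{3}$$

for active $v$, and $w_v=w'_v=0$ for inactive $v$.

During the rounds, for $u=vb\in A$, let $E_u$ start at $\varepsilon_ve_v$ and decrease by $\Delta\delta_u(y)$ in each round. Put

$$w'_u=\theta\exp(E_u-a_u-|v|/k)/B_u,$$

with $w'=0$ outside $A$. After the last round, $E_u=\varepsilon_u(\bar y_u-c_u)$. After Step 3, we switch to formula (3) for all $u\in A$. During the rounds we have $|E_u-\hat E_u|\le2$, so

$$w_u+w'_u\le\hat w_u\le w_u+e^5w'_u.\tag{4}$$

At time $t$, define

$$\Psi=\sum_{u\in U_t}\mu_u\big(e^{w[u]}+e^{w'[u]}\big),\qquad \Psi_*=160kT/\beta=\mu_*e^{L_2}.$$

For every $u\in U_t$, both $w[u]$ and $w'[u]$ are at most $\ln(\Psi/\mu_*)$. In particular, they are at most $L_2$ when $\Psi\le\Psi_*$.

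In the remainder of this section, replace each standard normal variable $g$ underlying the noise in (d) by $g\mathbf 1\{|g|\le M^{1/10}\}$. There are at most $MK^{O(1)}$ such variables. For large $\kappa_3$, the replacement changes the run with probability at most $\beta/4$. The new variables are independent, have mean zero, and have variance at most one.

**Lemma 6.** *If a round starts with $\Psi\le\Psi_*$ and does not halt, then the conditional expectation of the potential after the round is at most $e^{\Delta/(16k)}\Psi$.*

*Proof.* Write $\mathrm{err}$ for any term of absolute value at most $K^{O(1)}M^{-6/5}$. Throughout this proof, the exponents $O(1)$ do not depend on $\kappa_3$.

For protected $u$, let $\xi_u=\Delta\varepsilon_u(\tilde c_{\bar u}-c_{\bar u})$. These variables have mean zero and are independent across segments. They satisfy

$$\mathbb E\xi_u^2\le h\Delta/\omega_u,\qquad |\xi_u|\le h\sqrt k\,M^{-2/5}.$$

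For paying $u$, put $\xi_u=\chi_u=0$. Let $\zeta_u$ and $\zeta'_u$ be the changes in $\ln w_u$ and $\ln w'_u$. By (e),

$$\begin{aligned}
&\text{protected }u:&&\zeta_u=-\Delta\delta_u+\xi_u-\Delta\chi_u+\mathrm{err},&&\zeta'_u=-\xi_u-\Delta\chi_u+\mathrm{err};\\
&\text{paying }u:&&\zeta_u\le-\Delta\delta_u+4\Delta+\mathrm{err},&&\zeta'_u\le\mathrm{err}.
\end{aligned}$$

The quantities $|\delta_u|$, $\chi_u$, and $L_2$ are at most $K^{O(1)}$. Hence $|\zeta_u-\xi_u|$ and $|\zeta'_u+\xi_u|$ are at most $K^{O(1)}\Delta$.

Fix $u^*\in U_t$, and let the following sums range over $u\in A$ with $u\preceq u^*$. By Taylor's theorem, the round multiplies $e^{w[u^*]}$ by

$$\exp\Big(\sum w_u(e^{\zeta_u}-1)\Big)=1+\sum w_u\zeta_u+\frac12\sum w_u\xi_u^2+\frac12\Big(\sum w_u\xi_u\Big)^2+\mathrm{err}.$$

Restricting the sums to one segment, Cauchy–Schwarz gives

$$\frac12\,\mathbb E\Big(\sum w_u\xi_u\Big)^2\le\frac{h\Delta}{2\omega}\Big(\sum w_u\Big)^2\le\frac{h\Delta}\omega\sum_uw_u\sum_{u'\preceq u}w_{u'} .$$

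By independence across segments and (4), the two quadratic terms together have expectation at most $\Delta\sum w_u\chi_u$. This is cancelled by the terms $-\Delta\chi_u$ in $\zeta_u$. The expected multiplier is therefore at most

$$1+\Delta\sum w_u\big(-\delta_u+4\cdot\mathbf 1\{u\text{ pays}\}\big)+\mathrm{err}.$$

The same calculation bounds the expected multiplier of $e^{w'[u^*]}$ by $1+\mathrm{err}$. Summing over $u^*$, the expected new potential is at most

$$(1+\mathrm{err})\Psi+\Delta\sum_{u\in A}G_u\big(-\delta_u+4\cdot\mathbf 1\{u\text{ pays}\}\big).$$

The last sum is nonpositive by Lemma 5, and $\mathrm{err}\le\Delta/(16k)$ for large $\kappa_3$. □

**Lemma 7.** *If $\Psi\le\Psi_*$ after the last round, then Step 3 does not increase $\Psi$ in conditional expectation.*

*Proof.* We have $k\ln T\le T(1+\ln k)$, so $kL_2=O(T\Lambda\Gamma)$. Since $\rho\le1$, the choice of $\kappa_2$ gives $\eta^2\ge8kL_2$.

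Step 3 leaves $w_u$ unchanged and multiplies $w'_u$ by $\exp(\varepsilon_u(q_u-\bar y_u)-1/k)$. Fix $u^*\in U_t$, let $S=w'[u^*]\le L_2$, and let $X$ be the change in $S$. By (2) and Hoeffding's lemma,

$$\mathbb EX\le S\big(e^{1/(2\eta^2)-1/k}-1\big)\le-\frac S{4k}.$$

Also, $X$ lies in an interval of length $3S/\eta$. Applying Hoeffding's lemma again gives $\ln\mathbb Ee^X\le-S/(4k)+2S^2/\eta^2\le0$. □

*Proof of Theorem 3.* The column $\bar y$ is admissible, as an average of admissible columns. By (2),

$$\varepsilon e_{vb}\le25\quad\text{whenever }vb\in U_t\text{ and }v\text{ is not active with sign }\varepsilon.\tag{5}$$

*The potential stays small.* Let $\Psi_{t,r}$ be the potential at time $t$ after $r$ rounds, for $0\le r\le M$, and let $\Psi_{t,M+1}$ be its value after Step 3. Redefine $\Psi_{t,r}$ to be zero if the algorithm has already halted or an earlier value exceeded $\Psi_*$.

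By (5), a window started in Step 4 has $w_u,w'_u\le\theta ke^{25}=1/(16k^2)$. Step 4 therefore raises each suffix sum by at most $1/(16k)$. Discarding windows only lowers the potential, and the new empty window contributes $2$. At the next time step, both extensions of $v$ inherit its suffix sums, and $\mu_{v0}+\mu_{v1}=(1-\frac1{4k})\mu_v$. Thus

$$\Psi_{t+1,0}\le\big(1-\tfrac1{4k}\big)\big(e^{1/(16k)}\Psi_{t,M+1}+2\big).$$

With Lemmas 6 and 7, this gives $\mathbb E\Psi_{t+1,0}\le e^{-1/(8k)}\mathbb E\Psi_{t,0}+2$. Since $\Psi_{1,0}\le2$, we obtain $\mathbb E\Psi_{t,0}\le18k$ and $\mathbb E\Psi_{t,r}\le20k$.

For fixed $t$, the sequence $e^{-\min(r,M)\Delta/(16k)}\Psi_{t,r}$ is a nonnegative supermartingale. Its maximal inequality gives $\Pr[\max_r\Psi_{t,r}>\Psi_*]\le20k/\Psi_*=\beta/(8T)$. Together with Markov's inequality, this shows that with probability at least $1-\beta/4$,

$$\max_{t,r}\Psi_{t,r}\le\Psi_*\qquad\text{and}\qquad\Delta\sum_t\sum_{r<M}\Psi_{t,r}\le\Psi_* .$$

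Assume both inequalities from now on.

*The algorithm does not halt.* By (4), in every round that is reached,

$$H\le150\ln(\Psi/\mu_*)\le150\min\{L_2,\ L_1-1+T\Psi/\Psi_*\},$$

where we used $\ln z\le z-1$. Hence the sum of $\Delta H$ never exceeds $150TL_1$. An admissible column exists by Lemma 5.

*Windows in $U_t$.* For $u\in A$, we have $w_u,w'_u\le L_2$ after Step 3. Multiplying these inequalities gives

$$\varepsilon_ue_u\le1+2\ln(L_2B_*/\theta)=O(\Gamma).$$

Together with (5), this shows $|e_u|=O(\Gamma)$ for all $u\in U_t$.

*All other windows.* Let $v$ be a nonempty window that lies in no $U_t$, and let $v'$ be its shortest untracked prefix. Then $|v'|<|v|\le k$, and $v'$ belongs to some $U_{t'}$. Since $v'$ is untracked, it has a suffix $u\in U_{t'}$ with $\hat c_u<4$. Every row matching $v$ matches $u$. So $c_v\le c_u\le5$ and $q_v\le q_u\le5+O(\Gamma)$.

The failure probabilities of Lemma 3, the truncation, and the potential bounds add up to at most $\beta$. □

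**Remark 1.** Let $L=\ln(2nkT/\beta)$. Then $\Lambda=O(L)$ and $h^{3/2}\Gamma^2=O(\ln^{7/2}(3k+L))=O(\sqrt{kL})$. The bound of Theorem 3 is therefore $O(\sigma\sqrt k\,L)$, which is (1) for $\ell=1$.

## E Privacy Analysis

**Theorem 4.** *For $2^{-T}\le\rho\le1$, the mechanism is $\rho$-zCDP.*

We analyze the two algorithms separately. No accuracy event is assumed in this section, and the Gaussian noise is not truncated.

**Lemma 8.** *The sequence of answers of Algorithm 1 is $(\rho/2)$-zCDP.*

*Proof.* There is an absolute constant $\kappa$ such that

$$\mathbb E\,e^{z_1\cosh Z+z_2\sinh Z}\le e^{\kappa(z_1+z_2^2)}\qquad\text{for }0\le z_1\le\tfrac14,\ |z_2|\le\tfrac14.\tag{6}$$

This follows from $e^z\le1+z+z^2e^{|z|}$, since $\mathbb E\sinh Z=0$ and $\mathbb E[\cosh^2Z\;e^{(\cosh Z)/2}]<\infty$.

Let $D'$ arise from $D$ by replacing $x$ with $x'$, and fix $m>0$. The function $(P,Q)\mapsto P^{m+1}Q^{-m}$ is convex and homogeneous of degree one, and hence subadditive. By convexity, we may condition on all perturbations except $J_{x,x'}$.

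Pad the sequence of queries to a fixed length with queries that count no row. Let $g_j$ be the density of the answers on input $D$ when $J_{x,x'}=j$. The corresponding density on input $D'$ is $g_{j+1}$. The two output densities are thus

$$P=(1-\gamma)g_0+\gamma P',\qquad Q=(1-\gamma)g_1+\gamma Q',$$

where $P'=\sum_j\pi(j)g_j$ and $Q'=\sum_j\pi(j)g_{j+1}$. Note that $P'\le e^{1/\tau^2}Q'$. Put $Q_1=Q-\gamma e^{-1/\tau^2}Q'$. Subadditivity gives

$$\int P^{m+1}Q^{-m}\le(1-\gamma)R+\gamma e^{2m/\tau^2},\qquad R=\int g_0\Big(\frac{(1-\gamma)g_0}{Q_1}\Big)^m.\tag{7}$$

We have $Q_1\ge(1-\gamma)g_1$. Since $\pi(0)\ge1/(4\tau^2)$, we also have, for integers $0\le j\le\tau$,

$$Q_1\ge\gamma(1-e^{-1/\tau^2})\,\pi(-j-1)\,g_{-j}\ge\gamma'g_{-j},\qquad\gamma'=\frac\gamma{64\tau^4}.$$

Let $Z_i$ be the $i$-th noise variable under $g_0$. Let $d_i\in\{0,\pm1\}$ be the change in the $i$-th query when $x$ is replaced by $x'$. The earlier answers determine $d_i$, and at most $N=2T(\lambda+1)h$ of the $d_i$ are nonzero. Moreover,

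$$\ln(g_0/g_j)=\sum_i\big(\cosh(Z_i-jd_i/\tau)-\cosh Z_i\big).$$

In both cases below, we apply (6) to each term with $d_i\ne0$, conditionally on the earlier answers.

*Case $m\le\tau/8$.* Use $Q_1\ge(1-\gamma)g_1$. Each term has $z_1=m(\cosh(1/\tau)-1)\le m/\tau^2$ and $|z_2|=m\sinh(1/\tau)\le2m/\tau$. Hence

$$\ln R\le\kappa N(m+4m^2)/\tau^2 .$$

*Case $m>\tau/8$.* Let $j=\lfloor\tau^2/(8m)\rfloor\le\tau$. A weighted geometric mean of the two bounds on $Q_1$ gives

$$Q_1\ge(1-\gamma)\,g_1^{j/(j+1)}(\gamma'g_{-j})^{1/(j+1)}.$$

With these weights, the first-order terms cancel in the following Taylor estimate for $d=\pm1$:

$$\frac j{j+1}\cosh\Big(Z-\frac d\tau\Big)+\frac1{j+1}\cosh\Big(Z+\frac{jd}\tau\Big)-\cosh Z\le\frac{2j}{\tau^2}\cosh Z\le\frac{\cosh Z}{4m}.$$

Here we used that a shift by at most $1$ changes $\cosh$ by a factor of at most $e$. By (6) with $z_1=1/4$ and $z_2=0$,

$$\ln R\le\frac m{j+1}\ln\frac1{\gamma'}+\frac{\kappa N}4\le\Big(8\ln\frac1{\gamma'}+16\kappa N\Big)\frac{m^2}{\tau^2}.$$

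By (7), the zCDP parameter is $O(N+\ln(1/\gamma'))/\tau^2$. Since $\rho\ge2^{-T}$, the numerator is $O(Th\Lambda+\ln\kappa_1)$. The denominator is $\kappa_1^2Th\Lambda/\rho$, so the ratio is at most $\rho/2$ for large $\kappa_1$. □

**Lemma 9.** *For every fixed output of Algorithm 1, Algorithm 2 is $(\rho/2)$-zCDP.*

*Proof.* Algorithm 2 reads the data only in (d). Everything else is computed from earlier answers and independent randomness. Define the *load* of a row $x\in\{0,1\}^T$ as the sum of $\omega\Delta$ over all queries in (d) that count $x$. We bound the load for every sequence of answers.

*Load in one round.* Fix a path and a bit, and consider the last segment that has a query counting $x$. Let $u$ be its first window. Then $x$ matches $\bar u'$ for every listed $u'\preceq u$, and $\omega_u$ is at most twice the sum of these $B_{u'}$. The values $\omega$ of this and the earlier segments are distinct powers of two, so they add up to at most $2\omega_u$. The load of $x$ in the round is therefore at most

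$$4h\Delta\sum_{u\text{ protected},\ x\text{ matches }\bar u}B_u.\tag{8}$$

*From load to deposits.* In (e), call the subtracted term $\Delta B_u$ a *withdrawal*, and call the terms $\Delta\chi_uB_u$ and $\Delta/k$ *deposits*. For active $v$, let $I_v$ be the total deposited for $v0$ and $v1$ during their $M$ rounds. Let $I$ be the sum of $I_v$ over all active windows matched by $x$, at all times.

Both extensions $u,\bar u$ of $v$ start with balance $B_v$, and $(1-\Delta)^M\ge1/4$. So in every round,

$$B_u\le B_v+I_v\le4B_{\bar u}+I_v .$$

In (8), $\bar u$ pays, so $\Delta B_{\bar u}$ is a withdrawal at a window matched by $x$.

Consider the windows matched by $x$ that have a fixed starting position. Their account is passed from each window to the next, closed, or opened with balance $1/k$. Balances are nonnegative, and over all starting positions at most $k$ such accounts are opened per time step. Hence the withdrawals at windows matched by $x$ total at most $I+T$. Summing (8) over all rounds, the load is at most $20h(I+T)$.

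*Bounding the deposits.* Fix a round and a bit $b$. The windows $vb$ with $v\in V_{t-1}$ matched by $x$ are the nonempty suffixes of one window. By Lemma 2, they meet $O(\lambda\Gamma)$ segments. Within a segment, $\sum B_u\le\omega$. So the deposits for these windows in one segment total at most $\Delta h(1+\sum\hat w_u)$, with the sum taken over the same windows.

The round therefore adds at most $\Delta+2\Delta h(O(\lambda\Gamma)+H)$ to $I$. The halting rule gives $I=O(hT(\lambda\Gamma+L_1))=O(hT\Lambda\Gamma)$. Thus every row has load $O(h^2T\Lambda\Gamma)$, which is at most $\rho\eta^2/2$ for large $\kappa_2$.

*From load to privacy.* Suppose $x$ is replaced by $x'$. Put $\rho_i=\omega\Delta/(2\eta^2)$ if the $i$-th query counts exactly one of these two rows, and $\rho_i=0$ otherwise. The earlier answers and rounding offsets determine $\rho_i$, and always $\sum_i\rho_i\le\rho/2$.

Let $Y_i$ be the conditional log-likelihood ratio of the $i$-th answer. By Lemma 1(3), $\prod_i\exp(mY_i-m(m+1)\rho_i)$ has expectation one under the first input. Hence $\mathbb E\exp(m\sum_iY_i)\le e^{m(m+1)\rho/2}$. □

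*Proof of Theorem 4.* The input is fixed in advance, so the output has the same distribution if Algorithm 1 is run to completion first. Apply Lemmas 8 and 9 and adaptive composition. □

## F Categorical Data

Let the alphabet have size $d$, and let $r=\lceil\log_2d\rceil$. Following Babashah et al., write each symbol as a number in $\{0,\dots,d-1\}$ using $r$ bits, least significant bit first. Run the binary mechanism with window length $rk$ and horizon $rT$, and decode unused codewords to a fixed symbol. Let $\alpha$ be the bound of Theorem 3 for these parameters.

**Corollary 1.** *For $2^{-rT}\le\rho\le1$, this mechanism is $\rho$-zCDP. With probability $1-\beta$, its error on all patterns of length $\ell\le k$ is at most $(1+\ell r)\alpha$. If $d$ is a power of two, the error is at most $\alpha$.*

*Proof.* Encoding preserves the neighbor relation, and decoding is post-processing. The unused codewords form at most $r$ dyadic intervals, and none if $d=2^r$. Each interval is described by a suffix whose true count is zero. So at most $\ell r\alpha$ synthetic rows contain an unused codeword in a given window. Every other row matches a pattern exactly when it matches its encoding. □

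For constant $\beta$, this is $\ell r^2\sqrt{kT/\rho}\cdot\mathrm{polylog}(rk+\ln T)$. The earlier bound was $O(\ell r^3(\ell+r)\sqrt{kT/\rho}\,\ln(nkTr))$.

## G A Lower Bound for All Mechanisms

**Theorem 5.** *Let $T\ge4$ and $0<\rho\le1$. Suppose a $\rho$-zCDP mechanism reads the whole input and outputs real estimates of all counts $C_v$. Suppose that on every input, its error is at most $\alpha$ with probability at least $2/3$. Then $\alpha=\Omega(\min\{n,\sigma\sqrt\lambda\})$.*

We use the list form of Fano's inequality. Let $X$ be uniform on a finite set. If $Y$ determines a subset of density at most $\phi$ that contains $X$ with probability $P$, then

$$I(X;Y)\ge P\ln(1/\phi)-\ln2.\tag{9}$$

Fix a block of $r\le k$ consecutive time steps, and let $N=\binom r2$. A *table* $R$ assigns a real number to each window inside the block. For $x\in\{0,1\}^r$ and $i<j$, let $R_{ij}(x)$ be the entry for the window of $x$ on positions $i,\dots,j$. Writing $\oplus$ for flipping coordinates, define

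$$f_R(x)=\sum_{i<j}\Big(R_{ij}(x)-R_{ij}(x^{\oplus i})-R_{ij}(x^{\oplus j})+R_{ij}(x^{\oplus i,j})\Big).$$

This is linear in $R$. If $\mathbf 1_x$ is the table of counts of the single row $x$, then $f_{\mathbf 1_x}(x)=N$.

**Lemma 10.** *If $\|R\|_\infty\le\sqrt N/100$, then $\{x:|f_R(x)|\ge N/2\}$ has density at most $\phi_0=0.0064$.*

*Proof.* Given two distinct intervals, one of them has an endpoint outside the other. Flipping that coordinate negates one summand of $f_R$ and fixes the other. The summands are therefore orthogonal under the uniform distribution, and $\mathbb Ef_R^2\le16N\|R\|_\infty^2$. Apply Markov's inequality to $f_R^2$. □

*Proof of Theorem 5.* First let $\lambda<2000$. Here the packing argument of Bun and Steinke (2016) suffices. Take $g=\min\{n,\lfloor\sigma/2\rfloor\}$ copies of a uniformly random row, and fill the input with zero rows. If $\alpha<g/2$, the counts of length one reveal the row with probability at least $2/3$. Then (9) and Lemma 1(2) give

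$$(2T/3-1)\ln2\le g^2\rho\le T/4,$$

which is false for $T\ge4$. So $\alpha\ge g/2$.

Now let $\lambda\ge2000$, and put

$$r=\lfloor\lambda/4\rfloor,\qquad m=2^r,\qquad g=\lfloor\sigma/(2\sqrt r)\rfloor .$$

We have $g\ge1$ because $\sigma^2\ge T\ge4r$. We have $gm\le n$ because $n/\sigma\ge2^{\lambda-1}-2$. Suppose for a contradiction that $\alpha\le gr/400$. Then $\alpha/g+1\le\sqrt N/100$.

Draw independent uniform rows $X_1,\dots,X_m$. The input consists of $g$ copies of each, together with zero rows. Let $Y_i$ consist of the output and all $X_j$ with $j\ne i$. By Lemma 1(2),

$$I(X_i;Y_i)\le g^2\rho\le T/(4r).\tag{10}$$

Fix one of $\lfloor T/r\rfloor$ disjoint blocks of length $r$, and let $x_i$ be the restriction of $X_i$ to it. Let $R$ be the table of estimates minus true counts, divided by $g$. The table $R_i=R+\mathbf 1_{x_i}$ is determined by $Y_i$. Define the list

$$\mathcal L_i=\{x:f_{R_i}(x)\ge N/2\}$$

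if $\|R_i\|_\infty\le\sqrt N/100$, and let $\mathcal L_i$ be empty otherwise. By Lemma 10, its density is at most $\phi_0$.

Suppose the output is accurate. Since $f_{R_i}(x_i)=f_R(x_i)+N$, we have $x_i\in\mathcal L_i$ unless $x_i$ lies in $F=\{x:|f_R(x)|\ge N/2\}$. By Lemma 10, $|F|\le\phi_0m$. Let $\nu(x)$ be the fraction of indices $i$ with $x_i=x$. By Cauchy–Schwarz,

$$\nu(F)\le\Big(\phi_0\,m\sum_x\nu(x)^2\Big)^{1/2}.$$

Unconditionally, $\mathbb E\sum_x\nu(x)^2\le2/m$. It follows that

$$\frac1m\sum_i\Pr[x_i\in\mathcal L_i]\ge\frac23-\sqrt{2\phi_0}>\frac12 .$$

By (9), the average of $I(x_i;Y_i)$ over $i$ is at least $\frac12\ln(1/\phi_0)-\ln2>1$. The blocks of $X_i$ are independent, so $I(X_i;Y_i)$ is at least the sum of $I(x_i;Y_i)$ over the blocks. Its average over $i$ is thus at least $\lfloor T/r\rfloor$, which contradicts (10). Therefore $\alpha>gr/400=\Omega(\sigma\sqrt\lambda)$. □
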